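# Monotone Neural Networks Fail on Functional ANOVA Models of Order Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretable models are often required to be monotone in their input features. The usual way to guarantee this is to assemble the model from monotone parts, for example by restricting the signs of the weights. In this paper, we determine for which interaction orders of the functional ANOVA model this practice is harmless. Every smooth monotone model of order two is a sum of monotone components and is approximated by a small monotone network. At order three this fails. We construct a monotone model of order three with $p$ features and $O(p)$ components, and a classification problem that it solves perfectly, on which every monotone network of depth $L$ and size at most $\exp(c(p/L^2)^{1/3})$ has AUROC at most $1/2+1/p$. The nonnegative weights and nondecreasing activation functions are arbitrary. As a by-product, we obtain a monotone polynomial threshold function of degree five on $N$ bits whose monotone formula size is $2^{\Omega(N)}$.

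## 1. Introduction

The functional ANOVA model writes a prediction function as a sum of components, each depending on a few features. In applications such as credit scoring, the prediction must also be monotone. Park et al. (2025) introduced the ANOVA Tensor Product Neural Network (ANOVA-TPNN), proved that it approximates components of any order, and showed that a main effect can be made monotone by fixing the signs of its coefficients. Their constraint concerns main effects only. Once interactions are present, monotone main effects no longer make the prediction monotone.

Most models with a monotonicity guarantee obtain it in the same way: every building block is monotone. Examples are networks with nonnegative weights (Daniels & Velikova, 2010), min-max networks (Sill, 1997), lattice ensembles (Canini et al., 2016) and monotone boosted trees (Hu et al., 2023). This restriction is known to be expensive for targets that encode complicated graph algorithms (Mikulincer & Reichman, 2022). One may still hope that it is cheap for the targets of interpretable modeling, which have only low-order interactions.

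We show that this hope is justified at order two and false at order three. The failure is shared by all the architectures above. It is not caused by any difficulty in checking monotonicity, since each partial derivative of our example depends on a bounded number of features.

Our contributions are as follows.

- We show that a smooth monotone model of order two splits into monotone components, so that a monotone network of depth three and polynomial size approximates it.
- We construct a monotone model of order three that an unconstrained ANOVA-TPNN approximates with $O(p)$ basis networks. Monotone networks need size $\exp(\Omega((p/L^2)^{1/3}))$ at depth $L$, and sums of monotone components need order $\Omega(p)$, even for constant accuracy.
- We deduce a separation in circuit complexity of the largest possible order. A monotone function computed by one threshold gate over $O(N)$ conjunctions of at most five bits can require monotone depth $\Omega(N)$.

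## 2. Background

### 2.1. Notation

Let $\mathbf x=(x_1,\dots,x_p)\in\mathcal X=[-2,2]^p$, and let $\mathbf 1$ be the all-ones vector. A function is *monotone* if it is nondecreasing in every argument. We write $\mathbb I(\cdot)$ for an indicator and $z_+=\max(z,0)$. The symbols $c,c',c_0,c_1,C_0,C_1,\dots$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are positive and absolute.

### 2.2. Functional ANOVA model

A functional ANOVA model of order $d$, or GA$^d$M, has the form
$$f(\mathbf x)=\beta_0+\sum_{1\le |S|\le d}f_S(\mathbf x_S).$$
ANOVA-T$^d$PNN represents each $f_S$ by a linear combination of $K_S$ products of centered sigmoids. For the uniform distribution, a Lipschitz component satisfying the sum-to-zero condition is approximated uniformly at the rate $K_S^{-1/|S|}$ (Park et al., 2025, Theorem 3.3).

### 2.3. Models that are monotone by construction

A *monotone network* is an acyclic graph whose sources are the $p$ features. Every other node computes
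$$\varphi\big(\varphi_1(z_1)\odot\cdots\odot\varphi_q(z_q)\big)$$
from distinct earlier nodes $z_1,\dots,z_q$. Here $\varphi,\varphi_1,\dots,\varphi_q$ are arbitrary nondecreasing functions on $\mathbb R$. The operation $\odot$ is a sum, a maximum, a minimum, or a product of nonnegative factors. The size $W\ge p$ is the number of nodes, and the depth $L$ is the length of the longest path. Neither continuity nor a bound on the weights is assumed.

More generally, a *monotone circuit* of fan-in $k$ is an acyclic graph in which each gate applies an arbitrary monotone Borel function to at most $k$ features or earlier gates. A *threshold formula* is a binary tree of AND and OR gates whose leaves have the form $\mathbb I(x_j\ge\tau)$ with $\tau\in\mathbb R$.

Several limitations of such models are known. Bakaev et al. (2025) showed that nonnegative weights with the ReLU activation cannot approximate the maximum function. Mikulincer & Reichman (2022) proved size lower bounds for monotone threshold networks by transferring circuit separations such as that of Tardos (1988). Their bound holds at every depth, but their targets are not of bounded interaction order.

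For Boolean functions of $N$ bits, Raz & Wigderson (1992) proved that matching needs monotone depth $\Omega(\sqrt N)$. Pitassi & Robere (2017) obtained monotone formula size $2^{\Omega(N)}$ for a function in NP, and Göös et al. (2019) obtained monotone circuit size $2^{N^{\Omega(1)}}$ for a function in NC$^2$. For functions with small circuits of constant depth, superpolynomial lower bounds were proved by Cavalar & Oliveira (2023) and Cavalar et al. (2025). We are not aware of an earlier $2^{\Omega(N)}$ formula bound for such a function, even when threshold gates are allowed.

## 3. Monotone Networks for the Functional ANOVA Model

We first treat order two, then state the main theorem for order three, and finally give its Boolean version. All proofs are in the Appendix.

### 3.1. Second order interactions

The following result is elementary, and we include it to locate the threshold. The intercept and main effects are absorbed into the pairwise terms.

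**Theorem 3.1.** *Let $f=\sum_{j<l}f_{jl}(x_j,x_l)$ be monotone, where each $f_{jl}$ is $C^1$ with partial derivatives bounded by $\Lambda$ in absolute value. Then $f$ is a sum of monotone functions of at most two features each. For every $\varepsilon>0$, there is a monotone network $g$ of depth three and size $O(p^2(1+\Lambda p^2/\varepsilon)^2)$ with $\|f-g\|_\infty\le\varepsilon$.*

### 3.2. Third order interactions

For random inputs $\mathbf X^+$ and $\mathbf X^-$, regarded as the positive and the negative class, define
$$\operatorname{Adv}(g)=\sup_{\tau\in\mathbb R}\Big\{\mathbb P\big(g(\mathbf X^+)\ge\tau\big)-\mathbb P\big(g(\mathbf X^-)\ge\tau\big)\Big\}.$$

**Theorem 3.2.** *For every sufficiently large $p$, there are a monotone function $f:\mathcal X\to[0,1]$, random inputs $\mathbf X^+,\mathbf X^-\in\mathcal X$ and a number $\tau_0$ with the following properties.*

1. *The function $f$ is a constant plus $O(p)$ monomials with coefficients $O(1/p)$. Each monomial has degree at most five and involves at most three features. Each feature occurs in $O(1)$ monomials.*
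2. *We always have $f(\mathbf X^+)\ge\tau_0+c_0$ and $f(\mathbf X^-)\le\tau_0$.*
3. *Every monotone circuit $g$ with fan-in $k$, depth $h\ge1$ and $s$ gates satisfies*
$$\operatorname{Adv}(g)\le 4s\exp\Big(-\frac{c\,p}{k h^2}\Big).$$

By the first property, $f$ is a GA$^3$M. Applying the approximation theorem of Section 2.2 to the components of each monomial gives an unconstrained ANOVA-T$^3$PNN with $O(p\,\varepsilon^{-3})$ basis networks and uniform error $\varepsilon\in(0,1)$. For $\varepsilon<c_0/2$, it separates the two classes perfectly. Small monotone networks, on the other hand, do essentially no better than guessing.

**Corollary 3.3.** *Let $\mathbf X$ be the equal mixture of $\mathbf X^+$ and $\mathbf X^-$. Every monotone network $g$ of depth $L$ and size $W\le\exp(c'(p/L^2)^{1/3})$ satisfies*
$$\operatorname{AUROC}(g)\le\frac12+\frac1p,\qquad \mathbb E\,|f(\mathbf X)-g(\mathbf X)|\ge\frac{c_0}{4}.$$

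Thus polynomial size requires depth $\Omega(\sqrt p/\log^{3/2}p)$, with a constant depending on the polynomial. Raising the order of the components does not help either.

**Corollary 3.4.** *Let $g$ be a finite sum of monotone Borel functions, each depending on at most $k$ features. If $\|f-g\|_\infty\le c_0/4$, then $k=\Omega(p)$.*

The number of summands in Corollary 3.4 is unrestricted. Hence it covers all ensembles of monotone lattices or monotone trees in which each member uses $o(p)$ features.

**Idea of the proof.** Put an angle on each edge of an expander, and give each vertex the signed sum of the adjacent angles. A small change of the edge angles can turn any small set of vertices forward. It cannot turn all of them forward, because the total rotation is zero. A cubic polynomial detects this conservation law, and a correction of order three makes the polynomial monotone. A monotone formula separating the two classes would have to locate a vertex that did not turn far enough, and a rank argument shows that this is expensive. An isoperimetric inequality on the torus of angles then reduces arbitrary monotone gates to formulas.

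**Remark.** The rank method is due to Razborov (1990) and rests on the rectangle partitions of Karchmer & Wigderson (1990). Building its matrix from an algebraic degree lower bound follows Pitassi & Robere (2018). Our degree bound is of the kind proved by Alekhnovich & Razborov (2001), and we use a truncated product as in Kothari et al. (2017). The rank estimate is the argument of Croot et al. (2017) in the group ring form of Petrov (2016). What is new here is the monotone function of order three, the use of these tools on a torus, and the removal of all assumptions on the gates. The last step is not automatic, since real gates can be exponentially stronger than Boolean gates in formulas (de Rezende et al., 2020).

### 3.3. Extension to Boolean functions

**Theorem 3.5.** *For every sufficiently large $N$, there are a monotone polynomial $P$ on $\{0,1\}^N$ and a threshold $\tau$ with the following properties. The polynomial has degree at most five, $O(N)$ monomials and bounded integer coefficients. Every monotone Boolean formula for $\mathbb I(P\ge\tau)$ has $2^{\Omega(N)}$ leaves. Consequently, every monotone Boolean circuit of fan-in two for this function has depth $\Omega(N)$.*

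Every monotone Boolean function has a monotone formula with $2^{O(N)}$ leaves and depth $O(N)$, so both bounds are optimal up to the constants.

## 4. Conclusion

Building a model from monotone parts costs little for functional ANOVA models of order two. From order three on, it can destroy all predictive power at bounded depth unless the model has size $\exp(p^{\Omega(1)})$. A compact model of bounded depth that covers all monotone higher order interactions must therefore allow its parts to be non-monotone and constrain only the result.

The lower bound is a worst-case statement. Its constants are very small, its features are dependent, and it gives no information at depth beyond $\sqrt p$. Whether monotone networks of polynomial size and unrestricted depth can approximate our function remains open.

# Appendix

## A. Proof of Theorem 3.1

Put $f_{lj}(y,x)=f_{jl}(x,y)$. For $j\ne l$, define
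$$u_{jl}(x)=\int_0^x\min_{y\in[-2,2]}\partial_1f_{jl}(z,y)\,dz .$$
Then $f=\sum_jg_j+\sum_{j<l}g_{jl}$, where
$$g_j=\sum_{l\ne j}u_{jl}(x_j),\qquad g_{jl}=f_{jl}(x_j,x_l)-u_{jl}(x_j)-u_{lj}(x_l).$$
Both partial derivatives of $g_{jl}$ lie in $[0,2\Lambda]$. The features $x_l$, $l\ne j$, can be chosen independently, so $g_j'(x_j)$ is the minimum of $\partial_jf$ over those features. Hence $g_j'\ge0$.

Take a grid of $[-2,2]^2$ with mesh at most $\varepsilon/(2\Lambda p^2)$, and replace $g_{jl}$ by
$$\max_{(y,z)\in\text{grid}}\min\big\{g_{jl}(y,z)-4\Lambda(y-x_j)_+,\ \ g_{jl}(y,z)-4\Lambda(z-x_l)_+\big\}.$$
The derivative bounds show that this is at most $g_{jl}(x_j,x_l)$. The grid point just below $(x_j,x_l)$ shows that it is at least $g_{jl}(x_j,x_l)-2\varepsilon/p^2$. One more node adds these maxima and the $g_j(x_j)$. ∎

## B. Proof of Theorem 3.2

### B.1. Main argument

The proof has three steps.

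- We construct the function and the two classes of inputs.
- We bound the advantage of threshold formulas.
- We reduce arbitrary monotone circuits to threshold formulas.

**Step 1. Constructing the function and the inputs.**

Let $\Delta=256$. For every large $n$, there is an explicit $\Delta$-regular graph $(V,E)$ on $n$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $32$. This follows from Alon (2021), since $32>2\sqrt{\Delta-1}$. If $e(U)$ is the number of edges inside $U\subseteq V$, the eigenvalue bound gives
$$2e(U)\le \Delta|U|^2/n+32|U|\le64|U|\qquad\text{for }|U|\le n/8. \tag{1}$$
Give the two endpoints of each edge $e$ opposite signs $o_{v,e}\in\{\pm1\}$.

*Variables.* Introduce a complex variable $\xi_e$ for each edge. At a vertex $v$ with edges $e_1,\dots,e_\Delta$, write $\xi_{v,l}=\xi_{e_l}$ if $o_{v,e_l}=1$ and $\xi_{v,l}=\overline{\xi_{e_l}}$ otherwise. Introduce further complex variables $\zeta_{v,1},\dots,\zeta_{v,\Delta}$, and put $\zeta_{v,0}=1$. We regard each complex variable as two real variables. The intended equations at $v$ are
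$$|\xi_{v,l}|^2=1,\qquad \zeta_{v,l}=\zeta_{v,l-1}\,\xi_{v,l},\qquad l=1,\dots,\Delta. \tag{2}$$
For each product $\alpha\alpha'$ of two distinct real variables occurring in (2), introduce two more real variables $y^+,y^-$, with intended equations
$$y^\pm=(\alpha\pm\alpha')/2. \tag{3}$$

Denote all the real variables by $t_j$, $j\in J$, so that $|J|=C_0n$. Let $J_v$ index those occurring in the equations at $v$. Each $j$ lies in one or two of the sets $J_v$. We call the real and imaginary parts of $\zeta_{v,\Delta}$ the *terminal* variables of $v$. Put $\gamma_j=1$ for terminal variables and $\gamma_j=0$ for the others.

Each $j\in J$ is represented by two features $x_j,x_j'\in[-2,2]$, through
$$x_j=r_j+t_j,\qquad x_j'=r_j-t_j .$$
We call $t_j$ the center and $r_j$ the radius, which may be negative. Given $p$, take $n=\lfloor p/(2C_0)\rfloor$ and leave the remaining features unused.

*Residuals.* Let $\mathcal R_v$ consist of the radii $r_j$, $j\in J_v$, and of the differences between the two sides of the real equations (2) and (3) at $v$, after two substitutions:

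1. Each product $\alpha\alpha'$ is replaced by $(y^+)^2-(y^-)^2$.
2. Then each square $t_j^2$ is replaced by $t_j^2+r_j^2=(x_j^2+x_j'^2)/2$.

Every $R\in\mathcal R_v$ is now a sum of univariate polynomials of degree at most two in the features. All of them vanish exactly when the radii at $v$ vanish and (2) and (3) hold at $v$. Divide the residuals by a common integer so that all their partial derivatives lie in $[-1,1]$ on $\mathcal X$.

*The function.* Let
$$H_v=\sum_{l=1}^{\Delta}\operatorname{Im}\big(\zeta_{v,l}\,\overline{\zeta_{v,l-1}}\;\overline{\xi_{v,l}}\big),\qquad H=\sum_vH_v,\qquad \Sigma_v=\sum_{j\in J_v}(x_j+x_j').$$
With $\eta=1/(16C_0)$, define
$$F=H+\sum_{j\in J}(\gamma_j+\eta)\,r_j+K\sum_{v}\sum_{R\in\mathcal R_v}\big(\Sigma_v^3+\Sigma_vR^2\big). \tag{4}$$
The polynomial $H$ is cubic in the features, $\Sigma_v$ is linear, and $R$ is additive of degree at most two. Hence every monomial of $F$ involves at most three features and has degree at most five. Each feature occurs in $O(1)$ monomials. The next lemma is proved in Section B.2.

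**Lemma B.1.** *There is a positive integer $K$, independent of $n$, for which $F$ is monotone on $\mathcal X$.*

Fix this $K$. The coefficients of $F$ are then bounded, and
$$|F(\mathbf x)-F(\tilde{\mathbf x})|\le C_1n\,\|\mathbf x-\tilde{\mathbf x}\|_\infty \tag{5}$$
for some $C_1\ge1$.

*The inputs.* Let $m$ be a large prime, chosen below, and put $\omega=2\pi/m$. For $\theta\in\mathbb T^E=(\mathbb R/2\pi\mathbb Z)^E$, define two points, with unused features equal to zero.

- In $\mathbf a(\theta)$, we set $\xi_e=e^{\mathrm i\theta_e}$ and determine the other centers by (2) and (3). All radii are zero.
- In $\mathbf b(\theta)$, the centers are the same, except that each $\zeta_{v,\Delta}$ is multiplied by $e^{-192\mathrm i\omega}$. Terminal radii are $64\omega$, and all other radii are $256\omega$.

Both points lie in $\mathcal X$ when $256\omega\le1$. Moreover,
$$\|\mathbf a(\theta)\|_\infty\le1,\qquad \|\mathbf a(\theta)-\mathbf a(\theta')\|_\infty\le256\,\|\theta-\theta'\|_\infty. \tag{6}$$

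At $\mathbf a(\theta)$, all of $H_v$, $\Sigma_v$ and $R$ vanish. At $\mathbf b(\theta)$, we have $H_v=-\sin(192\omega)$. Also $\Sigma_v$ and $R$ are $O(\omega)$ there, because $\|\mathbf b(\theta)-\mathbf a(\theta)\|_\infty\le256\omega$. Thus
$$F(\mathbf b(\theta))\le n\big(-\sin(192\omega)+128\omega+16\omega+O(\omega^3)\big).$$
Fix $m$, independently of $n$, so large that $256\omega\le1$ and
$$F(\mathbf a(\theta))=0,\qquad F(\mathbf b(\theta))\le-2n\omega\qquad\text{for all }\theta. \tag{7}$$
Finally, let $\kappa=\omega/C_1$, draw $\theta$ uniformly from $\mathbb T^E$, and set
$$\mathbf X^+=\mathbf a(\theta)-\kappa\mathbf 1,\qquad \mathbf X^-=\mathbf b(\theta).$$

**Step 2. Bounding the advantage of threshold formulas.**

For $\delta\in\{\pm1\}^E$, put $D_v(\delta)=\sum_{e\ni v}o_{v,e}\delta_e$. Call $v$ *good* for $\delta$ if at most $64$ terms of this sum are negative, or equivalently if $|D_v(\delta)-192|\le64$. Let $\iota_v(\delta)=\mathbb I(v\text{ is not good})$. We use the following property of the inputs.

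> $(\ast)$ If a feature is larger in $\mathbf a(\theta)$ than in $\mathbf b(\theta+\omega\delta)$, then it belongs to a terminal variable of a vertex $v$ with $\iota_v(\delta)=1$.

To see this, note that neither feature of a variable is larger in $\mathbf a(\theta)$ if its two centers differ by at most its radius in $\mathbf b(\theta+\omega\delta)$. For nonterminal variables, this condition follows from (6). The two values of $\zeta_{v,\Delta}$ differ by a rotation through the angle $\omega(D_v(\delta)-192)$. Their distance is therefore at most $64\omega$ when $v$ is good.

We now work over the field $\mathbb F_m$. For $I\subseteq E$, let $\chi_I(\delta)=\prod_{e\in I}\delta_e$. For a function $\psi:\{\pm1\}^E\to\mathbb F_m$, define a matrix indexed by $z,z'\in\mathbb Z_m^E$ by
$$M_\psi(z,z')=\begin{cases}\psi(z'-z)&\text{if }z'-z\in\{\pm1\}^E,\\0&\text{otherwise.}\end{cases}$$
The following lemmas are proved in Sections B.3 and B.4.

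**Lemma B.2.** *For large $n$, there is a function $\psi$ such that $\sum_\delta\psi(\delta)\ne0$ and*
$$\sum_\delta\iota_v(\delta)\psi(\delta)\chi_I(\delta)=0\qquad\text{for all }v\in V\text{ and }|I|<n/10 .$$

**Lemma B.3.** *If $\sum_\delta\psi(\delta)\neq0$, then $M_\psi$ is invertible. If $\sum_\delta\psi(\delta)\chi_I(\delta)=0$ for all $|I|<D$, where $D>0$, then*
$$\operatorname{rank}M_\psi\le2m^{|E|}\exp\Big(-\frac{D^2}{2m^2|E|}\Big).$$

Take $\psi$ from Lemma B.2. Since $|E|=128n$ and $m$ is a constant, Lemma B.3 shows that $M_\psi$ is invertible and
$$\operatorname{rank}M_{\iota_v\psi}\le2m^{|E|}e^{-c_1p}\qquad\text{for every }v. \tag{8}$$

Let $\Phi$ be a threshold formula with $\ell$ leaves. Fix $\theta_0\in\mathbb T^E$ and define subsets of $\mathbb Z_m^E$ by
$$A=\{z:\Phi(\mathbf a(\theta_0+\omega z))=1\},\qquad B=\{z':\Phi(\mathbf b(\theta_0+\omega z'))=0\}.$$
Descend through the formula. At an OR gate, split the rows according to the first child that equals one. At an AND gate, split the columns according to the first child that equals zero. This partitions $A\times B$ into at most $\ell$ rectangles. On each rectangle, one fixed feature is always larger in $\mathbf a(\theta_0+\omega z)$ than in $\mathbf b(\theta_0+\omega z')$.

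By $(\ast)$, on each rectangle the matrix $M_\psi$ either vanishes or agrees with $M_{\iota_v\psi}$ for a single vertex $v$. Deleting a row or a column lowers the rank by at most one, and rank is subadditive. So (8) gives
$$|A|+|B|-m^{|E|}\le\operatorname{rank}\big(M_\psi|_{A\times B}\big)\le2\ell\,m^{|E|}e^{-c_1p}.$$
In other words, if $\theta$ is uniform on any coset of the subgroup $\omega\mathbb Z^E$ of $\mathbb T^E$, then
$$\mathbb P\big(\Phi(\mathbf a(\theta))=1\big)-\mathbb P\big(\Phi(\mathbf b(\theta))=1\big)\le2\ell e^{-c_1p}. \tag{9}$$

**Step 3. Reducing monotone circuits to threshold formulas.**

We round every gate down to a limited number of levels, and show that on most inputs this costs less than the shift by $\kappa\mathbf 1$. The tool is the following inequality, proved in Section B.5. Here $\pi$ denotes the uniform probability on the finite set in question.

**Lemma B.4.** *For $Q\ge2$ and $A\subseteq\mathbb Z_Q^d$, we have $\pi(A+\{0,1\}^d)\ge\pi(A)^{1-1/Q}$.*

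Let $g$ have fan-in $k$, depth $h$ and $s$ gates. Write $g_\nu$ for the function computed at a node $\nu$. Write $d_\nu$ for the length of the longest path ending at $\nu$, so that features have $d_\nu=0$.

Choose a multiple $Q$ of $m$, with $Q\le C_2h$, such that $\beta=256\cdot2\pi/Q$ satisfies $(2h+2)\beta\le\kappa$. Let $\Gamma$ be any coset of $(2\pi/Q)\mathbb Z^E$ in $\mathbb T^E$. It is a disjoint union of cosets of $\omega\mathbb Z^E$, so (9) holds for $\theta$ uniform on $\Gamma$. Let $q\ge2$ be an integer and put $T=q^Q$.

*Choosing the levels.* The levels of a feature are the points of $-2+2\beta\mathbb Z$ in $[-2,2]$. There are at most $Q\le T$ of them. For a gate $\nu$, consider
$$G_\nu(\theta)=g_\nu\big(\mathbf a(\theta)-(2d_\nu+1)\beta\mathbf 1\big),\qquad\theta\in\Gamma.$$
The levels of $\nu$ are the $i/T$-quantiles of $G_\nu$ for $i=1,\dots,T$, together with $g_\nu(-2\cdot\mathbf 1)$. Removing these levels from $\mathbb R$ leaves open intervals. Call their preimages under $G_\nu$ *cells*. The cells are disjoint, and each has probability at most $1/T$.

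Call $\theta$ *exceptional* for $\nu$ if $\theta+(2\pi/Q)\{0,1\}^E$ lies in one cell. By Lemma B.4, the exceptional points of a cell $Z$ have probability at most
$$\pi(Z)^{Q/(Q-1)}\le\pi(Z)\,T^{-1/Q}=\pi(Z)/q .$$
Summing over cells and gates, the probability that $\theta$ is exceptional for some gate is at most $s/q$.

If $\theta$ is not exceptional for $\nu$, some level lies between the smallest and the largest value of $G_\nu$ on $\theta+(2\pi/Q)\{0,1\}^E$. By (6) and monotonicity, this level lies in the interval
$$\Big[g_\nu\big(\mathbf a(\theta)-(2d_\nu+2)\beta\mathbf 1\big),\ \ g_\nu\big(\mathbf a(\theta)-2d_\nu\beta\mathbf 1\big)\Big]. \tag{10}$$

*Rounding.* Evaluate the circuit while rounding the value of every node down to its nearest level, and call the results $\tilde g_\nu$. By induction, the rounding is well defined and $g_\nu(-2\cdot\mathbf 1)\le\tilde g_\nu\le g_\nu$ on $\mathcal X$.

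If $\theta$ is exceptional for no gate, then every node satisfies
$$\tilde g_\nu(\mathbf a(\theta))\ge g_\nu\big(\mathbf a(\theta)-(2d_\nu+2)\beta\mathbf 1\big).$$
This is clear for features. Suppose it holds for the inputs of a gate $\nu$. Their depths are at most $d_\nu-1$, so the value at $\nu$ before rounding is at least the right endpoint of (10). That interval contains a level, so the value after rounding is at least its left endpoint. This completes the induction. In particular, $\tilde g(\mathbf a(\theta))\ge g(\mathbf a(\theta)-\kappa\mathbf 1)$.

*Counting the leaves.* For a feature, $\mathbb I(\tilde g_\nu\ge\tau)$ is a single leaf. For a gate, consider the tuples of input levels that give a rounded value of at least $\tau$. By monotonicity, $\mathbb I(\tilde g_\nu\ge\tau)$ is an OR, over these tuples, of ANDs of at most $k$ such indicators for the inputs. A constant on $\mathcal X$ is a single leaf.

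Each layer therefore multiplies the number of leaves by at most $k(T+1)^k\le q^{2Qk}$. So $\mathbb I(\tilde g\ge\tau)$ has a threshold formula with at most $q^{2Qkh}$ leaves. By (9), for $\theta$ uniform on $\Gamma$,
$$
\begin{aligned}
\mathbb P\big(g(\mathbf a(\theta)-\kappa\mathbf 1)\ge\tau\big)
&\le\mathbb P\big(\tilde g(\mathbf a(\theta))\ge\tau\big)+s/q\\
&\le\mathbb P\big(g(\mathbf b(\theta))\ge\tau\big)+s/q+2q^{2Qkh}e^{-c_1p}.
\end{aligned}
$$
Averaging the two outer expressions over the coset $\Gamma$ yields
$$\operatorname{Adv}(g)\le s/q+2q^{2Qkh}e^{-c_1p}. \tag{11}$$

**Completion of the proof.** Put $\lambda=c_1p/(4Qkh)$. If $e^\lambda<2$, then $\operatorname{Adv}(g)\le1\le4se^{-\lambda}$. Otherwise, take $q=\lfloor e^\lambda\rfloor$ in (11) to obtain
$$\operatorname{Adv}(g)\le2se^{-\lambda}+2e^{-c_1p/2}\le4se^{-\lambda}.$$
Since $Q\le C_2h$, this proves the third property.

Set $f=(F-\min_{\mathcal X}F)/(4C_1n)$. By (5), $f$ takes values in $[0,1]$, and the first property was verified after (4). By (5) and (7), $F(\mathbf X^+)\ge-n\omega$ and $F(\mathbf X^-)\le-2n\omega$. This gives the second property with $c_0=\omega/(4C_1)$. ∎

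### B.2. Proof of Lemma B.1

For a complex variable $z$, write $\Omega(z)=\operatorname{Im}(\bar z\,dz)$, and note that $\Omega(\bar z)=-\Omega(z)$. Consider a point at which (2) holds at $v$. Each product in $H_v$ equals one, and its three factors have modulus one. Hence the full differential of the $l$-th term of $H_v$ at this point is
$$\Omega(\zeta_{v,l})-\Omega(\zeta_{v,l-1})-\Omega(\xi_{v,l}).$$
Summing over $l$ gives
$$dH_v=\Omega(\zeta_{v,\Delta})-\sum_{e\ni v}o_{v,e}\,\Omega(\xi_e).$$
If (2) holds at both endpoints of $e$, the two terms in $\Omega(\xi_e)$ cancel in $dH$. So, writing $\rho_j=\sum_{v:\,j\in J_v}\sum_{R\in\mathcal R_v}R^2$, we have
$$|\partial H/\partial t_j|\le\gamma_j\qquad\text{wherever }\rho_j=0. \tag{12}$$

Let $x$ be either of the features $x_j,x_j'$. For $j\in J_v$ and $R\in\mathcal R_v$,
$$\frac{\partial}{\partial x}\big(\Sigma_v^3+\Sigma_vR^2\big)\ge3\Sigma_v^2+R^2-2|\Sigma_v||R|\ge\frac23R^2 .$$
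Therefore
$$\frac{\partial F}{\partial x}\ge\frac12\Big(\gamma_j+\eta-\Big|\frac{\partial H}{\partial t_j}\Big|\Big)+\frac23K\rho_j. \tag{13}$$

The first term is nonnegative outside the compact set where $|\partial H/\partial t_j|\ge\gamma_j+\eta$. On that set it is bounded, and $\rho_j$ has a positive minimum by (12). So the right side of (13) is nonnegative for all sufficiently large $K$.

That right side involves only the variables of one or two vertices. Up to renaming the variables, there are finitely many such expressions, and their list does not depend on $n$. One value of $K$ works for all of them. ∎

### B.3. Proof of Lemma B.2

For $u:\{\pm1\}^E\to\mathbb F_m$, let $\langle u\rangle=2^{-|E|}\sum_\delta u(\delta)$. Since $m$ is odd, $u=\sum_I\langle u\chi_I\rangle\chi_I$.

Fix $v$ and use the coordinates $(1-o_{v,e}\delta_e)/2\in\{0,1\}$ for $e\ni v$. The good patterns are those with at most $64$ ones. A nonzero multilinear polynomial of degree at most $64$ in these coordinates is nonzero at some good pattern, namely at the indicator of an inclusion-minimal monomial. Hence, on such polynomials, the functional $\langle\cdot\rangle$ is a linear combination of evaluations at good patterns.

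This gives a function $w_v$ of $(\delta_e)_{e\ni v}$ with $\iota_vw_v=0$ and $\langle w_v\chi_I\rangle=\langle\chi_I\rangle$ for every set $I$ of at most $64$ edges at $v$. Thus $w_v-1$ is a combination of characters on sets of at least $65$ edges at $v$.

Let $n_0=\lfloor n/8\rfloor$ and define
$$\Pi_U=\prod_{v\in U}(w_v-1),\qquad \psi=\sum_{U\subseteq V,\ |U|\le n_0}\Pi_U .$$
When the characters in $\Pi_U$ are multiplied, only edges inside $U$ can cancel. By (1), every character of $\Pi_U$ has degree at least $65|U|-2e(U)\ge|U|$. In particular, $\langle\psi\rangle=\langle\Pi_\emptyset\rangle=1$.

If $v\notin U$ and $|U|<n_0$, then $\iota_v(\Pi_U+\Pi_{U\cup\{v\}})=\iota_vw_v\Pi_U=0$. Therefore
$$\iota_v\psi=\iota_v\sum_{|U|=n_0,\ v\notin U}\Pi_U .$$
Since $\iota_v$ depends on $256$ edges, every character of $\iota_v\psi$ has degree at least $n_0-256$. For large $n$, this is at least $n/10$. ∎

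### B.4. Proof of Lemma B.3

Let $\mathcal A=\mathbb F_m[\mathbb Z_m^E]$ be the group algebra, with generators $Z_e$. Up to transposition, $M_\psi$ is the matrix of multiplication by
$$P_\psi=\sum_\delta\psi(\delta)\prod_eZ_e^{\delta_e}.$$
Put $Y_e=Z_e-1$. Since the characteristic is $m$, we have $\mathcal A=\mathbb F_m[Y_e:e\in E]/(Y_e^m:e\in E)$.

Substituting $Z_e^{\delta_e}=\tfrac12(Z_e+Z_e^{-1})+\tfrac12\delta_e(Z_e-Z_e^{-1})$ gives
$$P_\psi=\sum_{I\subseteq E}\Big(\sum_\delta\psi(\delta)\chi_I(\delta)\Big)\prod_{e\in I}\frac{Z_e-Z_e^{-1}}2\prod_{e\notin I}\frac{Z_e+Z_e^{-1}}2 .$$
Each $Z_e-Z_e^{-1}$ is divisible by $Y_e$. So the constant term of $P_\psi$ in the variables $Y_e$ is $\sum_\delta\psi(\delta)$. If it is nonzero, then $P_\psi$ is a nonzero scalar plus a nilpotent element, and hence is invertible.

Under the second hypothesis, every monomial of $P_\psi$ in the $Y_e$ has degree at least $D$. Let $\bar d=(m-1)|E|/2$. Multiplication by $P_\psi$ maps the monomials of degree at least $\bar d-D/2$ into the span of those of degree at least $\bar d+D/2$. Its rank is therefore at most the number of monomials whose degree differs from $\bar d$ by at least $D/2$.

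The degree of a uniformly random monomial is a sum of $|E|$ independent variables in $[0,m-1]$, and its mean is $\bar d$. Hoeffding's inequality gives the stated bound. ∎

### B.5. Proof of Lemma B.4

Put $\alpha=1-1/Q$. For $d=1$, the claim is trivial if $A$ is empty or all of $\mathbb Z_Q$. Otherwise, the weighted arithmetic-geometric mean inequality gives
$$\pi(A+\{0,1\})\ge\pi(A)+1/Q\ge\pi(A)^\alpha .$$

For $d>1$, let $A_i$, $i\in\mathbb Z_Q$, be the slices of $A$ along the last coordinate, and put $u(i)=\pi(A_i)^\alpha$. By induction, slice $i$ of $A+\{0,1\}^d$ has probability at least $\max\{u(i),u(i-1)\}$. The case $d=1$ and Minkowski's inequality in $L^{1/\alpha}(\pi)$ now give
$$
\begin{aligned}
\pi(A+\{0,1\}^d)&\ge\int_0^1\pi\big(\{u>y\}+\{0,1\}\big)\,dy\\
&\ge\int_0^1\|\mathbb I(u>y)\|_{1/\alpha}\,dy\ \ge\ \|u\|_{1/\alpha}=\pi(A)^\alpha. \qquad∎
\end{aligned}
$$

## C. Proofs of the Consequences

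### C.1. Proof of Corollary 3.3

Replace each node by a balanced binary tree, absorbing the univariate functions into its gates. Products use the monotone gate $(y,z)\mapsto y_+z_+$. This gives a monotone circuit with $k=2$, $s\le W^2$ and $h\le3L\log W$.

Take $c'=(c/90)^{1/3}$, so that $\log^3W\le cp/(90L^2)$. Theorem 3.2 then yields
$$\operatorname{Adv}(g)\le4W^2\exp\Big(-\frac{cp}{18L^2\log^2W}\Big)\le4W^{-3}\le\frac1p .$$

By taking limits, the bound defining $\operatorname{Adv}(g)$ also holds with $>\tau$ in place of $\ge\tau$. The AUROC is the expectation of
$$\tfrac12\big\{\mathbb P(g(\mathbf X^+)\ge\tau)+\mathbb P(g(\mathbf X^+)>\tau)\big\}$$
when $\tau$ is an independent copy of $g(\mathbf X^-)$. It is therefore at most $1/2+\operatorname{Adv}(g)$.

Let $\bar g$ be $(g-\tau_0)/c_0$ clipped to $[0,1]$. Then $|f-g|\ge c_0(1-\bar g)$ at $\mathbf X^+$ and $|f-g|\ge c_0\bar g$ at $\mathbf X^-$. Integration over thresholds gives $\mathbb E\bar g(\mathbf X^+)-\mathbb E\bar g(\mathbf X^-)\le\operatorname{Adv}(g)$. Hence
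$$\mathbb E|f(\mathbf X)-g(\mathbf X)|\ge\frac{c_0}2\big(1-\operatorname{Adv}(g)\big)\ge\frac{c_0}4. \qquad∎$$

### C.2. Proof of Corollary 3.4

Write $g=\sum_ig_i$. Each $g_i$ is a circuit with $s=h=1$, so integration over thresholds gives
$$\mathbb Eg_i(\mathbf X^+)-\mathbb Eg_i(\mathbf X^-)\le4e^{-cp/k}\big\{g_i(2\cdot\mathbf 1)-g_i(-2\cdot\mathbf 1)\big\}.$$
Now sum over $i$ and use $\|f-g\|_\infty\le c_0/4$. The left sides add up to at least $c_0/2$, and the expressions in braces add up to at most $2$. Thus $k\ge cp/\log(16/c_0)$. ∎

### C.3. Proof of Theorem 3.5

Fix an integer $B\ge4/\kappa$ and let $p=\lfloor N/B\rfloor$. Use $B$ bits $w_{j,1},\dots,w_{j,B}$ for each of the $p$ features, and put
$$x_j(w)=-2+\frac4B\sum_{i=1}^Bw_{j,i}.$$
The coefficients of $F$ belong to a fixed finite set of rationals. Hence a fixed positive integer multiple of $F(\mathbf x(w))$ is a monotone polynomial $P$ with the required degree and number of monomials. After dropping its constant term, its coefficients are bounded integers. Choose $\tau$ so that
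$$\mathbb I(P(w)\ge\tau)=\mathbb I\big(F(\mathbf x(w))\ge-n\omega\big).$$

Suppose that a monotone Boolean formula with $\ell$ leaves computes this function. Substitute $w_{j,i}=\mathbb I(x_j\ge-2+4i/B)$, which rounds each feature down by at most $\kappa$. By (5), (7) and the monotonicity of $F$, the resulting threshold formula accepts every $\mathbf a(\theta)$ and rejects every $\mathbf b(\theta)$. Inequality (9) gives $\ell\ge e^{c_1p}/2$.

Finally, a circuit of fan-in two and depth $h$ unfolds into a formula with at most $2^h$ leaves, so $h=\Omega(N)$. ∎
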